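# HYBRID CONJUGATE GRADIENT METHODS WITH VARIABLE PRECONDITIONING: A SHARP CONVERGENCE CRITERION AND WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Koontse and Kaelo proved global convergence of a hybrid of the Fletcher-Reeves and Polak-Ribière-Polyak methods in $\mathbb R^n$, for functions that are bounded below and have a Lipschitz gradient. This article extends their theorem to preconditioners that may be nonlinear and may change at every step. Under strong Wolfe line searches, and without restarts or bounded level sets, $\liminf\|g_k\|=0$ holds in every normed space if the function is bounded below, its derivative is uniformly continuous, and the preconditioned gradients satisfy a uniform angle condition. For Lipschitz gradients in $\mathbb R^n$, $n\ge3$, and a nondecreasing sequence $\kappa_k\ge 1$, convergence is guaranteed for all symmetric positive definite preconditioners with condition numbers $O(\kappa_k)$ if and only if $\sum 1/((k+1)\kappa_k)=\infty$. For Lipschitz gradients and $n\ge2$, the worst-case rate is also found, up to constants, for every bound in $[0,\pi/4]$ on the angle between the gradient and its preconditioned image.

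**KEYWORDS:** hybrid conjugate gradient, variable preconditioning, Wolfe line search, convergence analysis.

**AMS Subject Classification:** 90C30, 90C60, 65K05

## 1. INTRODUCTION

Consider the unconstrained optimization problem

$$\min\{f(x):x\in X\},\tag{1.1}$$

where $X$ is a real normed space and $f$ is continuously differentiable. We write $g(x)\in X^*$ for the derivative, $\langle\cdot,\cdot\rangle$ for the duality pairing, and $\|\cdot\|$ for both the norm and the dual norm. In a Hilbert space, such as Euclidean $\mathbb R^n$, we identify $g(x)$ with the gradient.

A conjugate gradient (CG) method moves from $x_k$ along a descent direction $d_k$:

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0.\tag{1.2}$$

Put $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. For $0<\mu<\sigma<1$, the standard Wolfe conditions are

$$f_{k+1}\le f_k+\mu\alpha_k\langle g_k,d_k\rangle,\tag{1.3}$$

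$$\langle g_{k+1},d_k\rangle\ge\sigma\langle g_k,d_k\rangle.\tag{1.4}$$

We shall often add the upper slope bound

$$\langle g_{k+1},d_k\rangle\le-\sigma'\langle g_k,d_k\rangle,\tag{1.5}$$

where $\sigma'\ge0$ is any constant. The choice $\sigma'=\sigma$ gives the strong Wolfe conditions.

A preconditioned method builds $d_k$ from a vector $z_k\in X$ in place of the gradient. We require only that

$$\rho_k:=\langle g_k,z_k\rangle>0.\tag{1.6}$$

For example, $z_k$ may be $H_kg_k$ for a symmetric positive definite (SPD) matrix $H_k$, the output of an inner iteration, or a steepest ascent vector for a non-Euclidean norm. The Fletcher-Reeves (FR) and Polak-Ribière-Polyak (PRP) coefficients then take the form used in [9, 10]:

$$\beta_k^{FR}=\frac{\rho_k}{\rho_{k-1}},\qquad \beta_k^{PRP}=\frac{\langle y_{k-1},z_k\rangle}{\rho_{k-1}}.\tag{1.7}$$

For $X=\mathbb R^n$ and $z_k=g_k$, Koontse and Kaelo [11, Theorem 3.3] proved that a hybrid of these coefficients gives $\liminf\|g_k\|=0$ when $f$ is bounded below and $g$ is Lipschitz continuous. A fixed SPD preconditioner only changes the inner product, so their theorem covers it too.

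Less is known when the preconditioner varies. For convex quadratics with exact steps, the PRP formula retains the rate of preconditioned steepest descent [9, 10]. For general functions, De Sterck and Winlaw [7] obtain convergence of nonlinearly preconditioned CG by inserting periodic steepest descent steps. They point out that the proof for the unrestarted FR method does not carry over. Caliciotti, Fasano and Roma [2] embed matrix preconditioners in a scheme designed for strong convergence. Zhao [15] treats a three-term method for smoothed minimax problems, with a compact level set and bounded preconditioners. As for rates, bounds are available for restarted methods [4], and for FR and PRP with exact steps on strongly convex functions [6].

This paper determines how much variable preconditioning the hybrid method tolerates when $f$ is bounded below.

1. Under (1.3)–(1.5) and a uniform angle condition on $z_k$, the method converges in every normed space, and uniform continuity of $g$ suffices (Theorem 3.4). The same theorem contains the result of [11].
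2. For Lipschitz $g$ the angles may deteriorate. In $\mathbb R^n$, $n\ge3$, with strong Wolfe steps, a nondecreasing bound $O(\kappa_k)$ on the condition numbers of SPD preconditioners guarantees convergence exactly when $\sum1/((k+1)\kappa_k)=\infty$ (Corollary 4.3).
3. Suppose that $g$ is Lipschitz on $\mathbb R^n$, $n\ge2$, the steps are strong Wolfe steps, and $\tan\angle(g_k,z_k)\le\eta\le1$. The worst value of $\min_{k\le N}\|g_k\|^2$ then has order $\eta/\log(1+\eta\sqrt N)$, uniformly in $\eta$ and $N$ (Theorem 4.4). For the original method, $\eta=0$, this reads $N^{-1/2}$.

Section 2 states the algorithm and Section 3 proves convergence. Section 4 gives the matching examples, and Section 5 concludes.

## 2. PRECONDITIONED ALGORITHM

The hybrids associated with Touati-Ahmed and Storey [14] and with Gilbert and Nocedal [8] are

$$\beta_k^{TS}=\max\{0,\min\{\beta_k^{PRP},\beta_k^{FR}\}\},\qquad \beta_k^{GN}=\max\{-\beta_k^{FR},\min\{\beta_k^{PRP},\beta_k^{FR}\}\}.$$

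Koontse and Kaelo [11] use

$$\beta_k^*=\max\{\min\{-c\beta_k^{PRP},\beta_k^{FR}\},\min\{\beta_k^{FR},\beta_k^{PRP}\}\},\qquad 0\le c\le\tfrac13.\tag{2.1}$$

This equals $\min\{\beta_k^{FR},\max\{\beta_k^{PRP},-c\beta_k^{PRP}\}\}$. Hence all three coefficients satisfy

$$|\beta_k|\le\min\{\beta_k^{FR},|\beta_k^{PRP}|\},\tag{2.2}$$

and we allow any coefficient with this property. The direction is the preconditioned form of the one in [11], which Cheng [5] had used with the PRP coefficient:

$$d_0=-z_0,\qquad d_k=-\theta_kz_k+\beta_kd_{k-1},\qquad \theta_k=1+\beta_k\frac{\langle g_k,d_{k-1}\rangle}{\rho_k}.\tag{2.3}$$

**Algorithm 2.1.** The preconditioned hybrid algorithm

**Step 1** Choose $x_0\in X$ and $0<\mu<\sigma<1$, and set $k=0$.

**Step 2** If $g_k=0$, stop. Otherwise choose $z_k$ satisfying (1.6).

**Step 3** If $k\ge1$, choose $\beta_k$ satisfying (2.2). Form $d_k$ by (2.3).

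**Step 4** Find $\alpha_k$ satisfying (1.3) and (1.4), and form $x_{k+1}$. Increase $k$ by one and return to Step 2.

With $X=\mathbb R^n$, $z_k=g_k$ and $\beta_k=\beta_k^*$, this is the method of [11] with Wolfe steps. The theorem in [11] is worded for any line search, but its proof uses Zoutendijk's lemma for Wolfe steps. Some restriction is needed: for $f(x)=x^2/2$ on $\mathbb R$, $x_0=1$ and $\alpha_k=2^{-k-1}$, the iterates have a nonzero limit.

The proof in [11] uses only the FR half of (2.2). That half alone is insufficient here.

**Example 2.2.** Identify $\mathbb R^2$ with $\mathbb C$. Let $f(x)=|x|^2/2$, $x_0\ne0$ and $z_k=(1+i\eta)g_k$ with $\eta>0$. Use $\beta_k=\beta_k^{FR}$ and exact steps, so that $\theta_k=1$. If $d_k=-(1+ia)g_k$, then

$$g_{k+1}=\frac{a^2-ia}{1+a^2}\,g_k,\qquad \beta_{k+1}^{FR}=\frac{a^2}{1+a^2},\qquad \beta_{k+1}^{FR}d_k=-ia\,g_{k+1}.$$

By induction, $a=(k+1)\eta$ at step $k$. Thus $|g_k|^2=|g_0|^2\prod_{j=1}^k(1+(j\eta)^{-2})^{-1}$ has a positive limit.

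We therefore also use the PRP half of (2.2), which makes $\beta_k$ small after a short step. This is the idea behind Property (∗) of Gilbert and Nocedal [8]. Their theorem on that property assumes $\beta_k\ge0$ and a bounded level set. The telescoping argument below needs neither.

## 3. CONVERGENCE ANALYSIS

Let $S=\{x:f(x)\le f(x_0)\}$. The results of this section draw on the following hypotheses.

**Assumptions**

(i) $f$ is continuously differentiable and $f(x_0)-\inf f\le\Delta<\infty$.

(ii) $g$ is uniformly continuous on $S$.

(iii) $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in S$.

As long as $g_k\neq0$, define

$$\gamma_k=\frac{\langle g_k,z_k\rangle}{\|z_k\|},\qquad m_k=\min_{i\le k}\gamma_i.$$

Then $0<\gamma_k\le\|g_k\|$, and in a Hilbert space $\gamma_k=\|g_k\|\cos\angle(g_k,z_k)$. We also put

$$v_k=\frac{z_k}{\rho_k},\qquad w_k=\frac{d_k}{\rho_k},\qquad r_k=\frac{\beta_k}{\beta_k^{FR}},\qquad T_k=\max\{1,m_k\|w_k\|\}.$$

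Note that $\langle g_k,v_k\rangle=1$, $\|v_k\|=1/\gamma_k$, $w_0=-v_0$ and $T_0=1$.

**Lemma 3.1.** *We have $\langle g_k,w_k\rangle=-1$ for $k\ge0$. For $k\ge1$,*

$$w_k=-\theta_kv_k+r_kw_{k-1},\qquad \theta_k=1+r_k\langle g_k,w_{k-1}\rangle,\tag{3.1}$$

$$|r_k|\le\min\{1,\|y_{k-1}\|\,\|v_k\|\}.\tag{3.2}$$

*Proof.* Dividing (2.3) by $\rho_k$ gives (3.1). Applying $g_k$ to (3.1), or to $w_0=-v_0$, gives the first claim. Since $\beta_k^{PRP}/\beta_k^{FR}=\langle y_{k-1},v_k\rangle$, (2.2) implies (3.2). □

Thus $d_k$ is a descent direction, and under (i) steps satisfying (1.3)–(1.5) exist. The next lemma takes the place of Zoutendijk's lemma. Throughout, $K=2+2/(1-\sigma)$.

**Lemma 3.2.** *If $g_0,\dots,g_{k+1}$ are nonzero, then*

$$\|y_k\|\ge\frac{m_k}{K}\,\frac{T_{k+1}}{T_k},\qquad f_k-f_{k+1}\ge\frac{\mu m_k\|s_k\|}{T_k}.\tag{3.3}$$

*Proof.* Let $Y=\|y_k\|\,\|w_k\|$. By Lemma 3.1 and (1.4),

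$$Y\ge\langle y_k,w_k\rangle=\langle g_{k+1},w_k\rangle+1\ge1-\sigma.$$

In particular $|\langle g_{k+1},w_k\rangle|\le1+Y$, so $|\theta_{k+1}|\le2+Y$. From (3.1) and (3.2),

$$\|w_{k+1}\|\le(2+Y)\|v_{k+1}\|+Y\|v_{k+1}\|\le\frac{KY}{m_{k+1}}.$$

Also $KY\ge1$. Hence $T_{k+1}\le KY\le K\|y_k\|T_k/m_k$, which is the first inequality. For the second, (1.3) gives

$$f_k-f_{k+1}\ge\mu\alpha_k\rho_k=\frac{\mu\|s_k\|}{\|w_k\|}\ge\frac{\mu m_k\|s_k\|}{T_k}.\qquad\square$$

The growth of $T_k$ can be controlled either by (1.5) or by the condition

$$\|w_k\|^2\le\|v_k\|^2+\|w_{k-1}\|^2\qquad(k\ge1).\tag{3.4}$$

Whenever one of these is assumed, it is assumed at every iteration. Put $\Theta=1+\max\{\sigma,\sigma'\}$.

**Lemma 3.3.**

(a) *If (1.5) holds, then $T_k\le\Theta(k+1)$.*

(b) *If (1.5) holds, $X$ is a Hilbert space, and $\tan\angle(g_i,z_i)\le\eta$ for all $i$, then $T_k\le\sqrt{k+1}+\Theta\eta(k+1)$.*

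(c) *If (3.4) holds, then $T_k\le\sqrt{k+1}$. Condition (3.4) is automatic when $X$ is a Hilbert space and $z_k=g_k$.*

*Proof.* Set $w_{-1}=0$, $r_0=0$ and $\theta_0=1$, so that (3.1) also holds at index zero.

(a) Conditions (1.4) and (1.5) give $-\sigma\le\langle g_i,w_{i-1}\rangle\le\sigma'$, so $|\theta_i|\le\Theta$. Hence $\|w_i\|\le\Theta/m_k+\|w_{i-1}\|$ for $i\le k$. Summing over $i$ proves the claim.

(b) Write $v_i=g_i/\|g_i\|^2+e_i$, where $e_i\perp g_i$ and $\|e_i\|\le\eta/\|g_i\|$. Let $P_i$ be the orthogonal projection onto $g_i^\perp$. Then (3.1) becomes

$$w_i=-\frac{g_i}{\|g_i\|^2}+r_iP_iw_{i-1}-\theta_ie_i.\tag{3.5}$$

The first two terms are orthogonal, and $\|g_i\|\ge m_k$ for $i\le k$. Therefore $a_i=m_k\|w_i\|$ satisfies

$$a_i\le\sqrt{1+a_{i-1}^2}+\Theta\eta.$$

Since $\sqrt{1+(\sqrt i+t)^2}\le\sqrt{i+1}+t$ for $t\ge0$, induction gives $a_i\le\sqrt{i+1}+\Theta\eta(i+1)$.

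(c) Summing (3.4) gives $\|w_k\|^2\le(k+1)/m_k^2$. If $z_i=g_i$ in a Hilbert space, then (3.5) holds with $e_i=0$, and (3.4) follows from orthogonality. □

In any space, (3.4) can be enforced by resetting $\beta_k$ to zero when it fails. Sato and Iwai [13] use a safeguard with a similar purpose on manifolds. No such reset is needed under (1.5).

**Theorem 3.4.** *Let $X$ be any normed space and let Assumptions (i) and (ii) hold. Suppose that Algorithm 2.1 satisfies (1.5) or (3.4). Then either $g_k=0$ for some $k$, or*

$$\liminf_{k\to\infty}\frac{\langle g_k,z_k\rangle}{\|z_k\|}=0.\tag{3.6}$$

*In the latter case $\liminf\|g_k\|=0$, provided that $\langle g_k,z_k\rangle\ge a\|g_k\|\|z_k\|$ for some $a>0$ and all $k$.*

*Proof.* Suppose that the run is infinite and (3.6) fails. Then $m_k\ge\varepsilon>0$ for all $k$. By (ii), there is $\tau>0$ such that $\|y_k\|\ge\varepsilon/(2K)$ implies $\|s_k\|\ge\tau$. We claim that

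$$f_k-f_{k+1}\ge\frac{\mu\varepsilon\tau}{2}\Big(\frac2{T_k}-\frac1{T_{k+1}}\Big)\qquad\text{for all }k.\tag{3.7}$$

If $T_{k+1}<T_k/2$, the right side is negative and there is nothing to prove. Otherwise Lemma 3.2 gives $\|y_k\|\ge\varepsilon/(2K)$ and then $f_k-f_{k+1}\ge\mu\varepsilon\tau/T_k$. This proves (3.7).

Since $T_0=1\le T_N$, summation yields

$$\frac{2\Delta}{\mu\varepsilon\tau}\ge\sum_{k=0}^{N-1}\frac1{T_k}+1-\frac1{T_N}\ge\sum_{k=0}^{N-1}\frac1{T_k}.$$

By Lemma 3.3, $T_k=O(k+1)$. The last sum is therefore unbounded in $N$, a contradiction. □

By Lemma 3.3(c), Theorem 3.4 contains the theorem of [11] for standard Wolfe steps, with Lipschitz continuity weakened to uniform continuity. For a Lipschitz derivative the conclusion becomes quantitative.

**Theorem 3.5.** *Let Assumptions (i) and (iii) hold, and let $g_0,\dots,g_N$ be nonzero. In cases (a), (b) and (c) of Lemma 3.3,*

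$$\sum_{j=1}^{N}\frac{m_{j-1}^2}{B_j}\le\frac{KL\Delta}{\mu},\tag{3.8}$$

*where $B_j=\Theta j$, $B_j=\sqrt j+\Theta\eta j$ and $B_j=\sqrt j$, respectively.*

*If $f$ is convex and $g$ is $L$-Lipschitz on all of $X$, then, without (1.5) or (3.4),*

$$\sum_{k=0}^{N-1}m_k^2\le\frac{2K^2L\Delta}{\mu}.\tag{3.9}$$

*Proof.* The sequence $m_k$ is nonincreasing. So, for any numbers $\phi_k\ge0$ with $\phi_0=0$,

$$\sum_{k=0}^{N-1}m_k^2(\phi_{k+1}-\phi_k)=m_{N-1}^2\phi_N+\sum_{k=1}^{N-1}(m_{k-1}^2-m_k^2)\phi_k\ge0.\tag{3.10}$$

Combine the inequalities (3.3) using $\|s_k\|\ge\|y_k\|/L$, and apply the arithmetic-geometric mean inequality:

$$\frac{KL}{\mu}(f_k-f_{k+1})\ge m_k^2\frac{T_{k+1}}{T_k^2}\ge m_k^2\Big(\frac2{T_k}-\frac1{T_{k+1}}\Big).$$

With $\phi_k=1-1/T_k$, the last expression is $m_k^2/T_k+m_k^2(\phi_{k+1}-\phi_k)$. Summing and using (3.10) gives

$$\sum_{k=0}^{N-1}\frac{m_k^2}{T_k}\le\frac{KL\Delta}{\mu}.$$

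Lemma 3.3 now gives (3.8).

In the convex case, $F=f-\langle g_k,\cdot\rangle$ is minimized at $x_k$. Hence, for every $h\in X$,

$$F(x_k)\le F(x_{k+1}+h)\le F(x_{k+1})+\langle y_k,h\rangle+\tfrac L2\|h\|^2.$$

Taking the infimum over $h$ gives the standard first inequality below, and (1.3) gives the second:

$$\frac{\|y_k\|^2}{2L}\le f_{k+1}-f_k+\alpha_k\rho_k\le\frac{f_k-f_{k+1}}{\mu}.$$

By (3.3) and the inequality $t^2\ge1+2\log t$,

$$\frac{2K^2L}{\mu}(f_k-f_{k+1})\ge m_k^2(1+2\log T_{k+1}-2\log T_k).$$

Summing and using (3.10) with $\phi_k=2\log T_k$ proves (3.9). □

In the setting of [11], case (c) applies and $m_k=\min_{i\le k}\|g_i\|$. For an infinite run, $\sum m_k^2/\sqrt{k+1}$ converges. Its terms with $N/2\le k\le N$ then show that $\min_{k\le N}\|g_k\|=o(N^{-1/4})$.

Theorem 3.5 also lets the preconditioner degenerate. Given a nonincreasing sequence $\chi_k\in(0,1]$, consider the angle condition

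$$\langle g_k,z_k\rangle\ge a\chi_k\|g_k\|\|z_k\|\qquad\text{for some }a>0\text{ and all }k.\tag{3.11}$$

**Corollary 3.6.** *Let Assumptions (i) and (iii) hold, and let an infinite run of Algorithm 2.1 satisfy (1.5) and (3.11). If*

$$\sum_{k=0}^\infty\frac{\chi_k^2}{k+1}=\infty,\tag{3.12}$$

*then $\liminf\|g_k\|=0$.*

*Proof.* If $\|g_k\|\ge\varepsilon>0$ for all $k$, then $m_k\ge a\varepsilon\chi_k$. This contradicts (3.8) in case (a). □

**Remark 3.7.** Theorem 3.4 and Corollary 3.6 also hold for the classical direction $d_k=-z_k+\beta_kd_{k-1}$, under (2.2) and the strong Wolfe conditions with $\sigma<1/2$.

To see this, put $q_k=-\langle g_k,w_k\rangle$. Then $q_0=1$ and $|q_k-1|\le\sigma q_{k-1}$. Al-Baali's induction [1] (see also [7]) gives $\underline q\le q_k\le1/(1-\sigma)$, where $\underline q=(1-2\sigma)/(1-\sigma)$. In the proof of Lemma 3.2 we now have $Y\ge(1-\sigma)\underline q$ and $\|w_{k+1}\|\le(1+Y)\|v_{k+1}\|$. So (3.3) holds with $K=1+1/((1-\sigma)\underline q)$ and with $\mu\underline q$ in place of $\mu$. The triangle inequality gives $T_k\le k+1$, and the remaining arguments are unchanged.

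## 4. WORST-CASE RESULTS

This section shows that (3.12) is necessary, that the rate in case (b) is exact, and that (1.5) cannot simply be omitted. All norms are Euclidean. The coefficient $\beta_k$ is any one of $\beta_k^*$, $\beta_k^{TS}$ and $\beta_k^{GN}$, and $0<\mu<\sigma<1$ are arbitrary.

For these coefficients, multiplying $z_k$ by a positive number multiplies $d_k$ by the same number and leaves the possible iterates unchanged. Each example extends to higher dimensions by letting $f$ be independent of the extra variables.

As in Cartis, Gould and Toint [3], we first prescribe the iteration and then interpolate a function.

**Lemma 4.1.** *There is an absolute constant $L_0$ with the following property. Let $g_k,v_k,w_k\in\mathbb R^2$, $k\ge0$, satisfy*

$$\langle g_k,v_k\rangle=1,\qquad w_0=-v_0,\qquad w_{k+1}=w_k-(1+\langle g_{k+1},w_k\rangle)v_{k+1},\tag{4.1}$$

$$\langle g_k,v_{k+1}\rangle\le0,\qquad\langle g_{k+1},w_k\rangle\ge0.\tag{4.2}$$

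*Let $\lambda$ be a unit vector, and let $\ell_k>0$ be nonincreasing with*

$$\sum_k\ell_k=\infty,\qquad\|g_k\|\le\ell_k,\qquad\ell_k\langle\lambda,w_k\rangle\ge1.\tag{4.3}$$

*Let $1\le N\le\infty$, and suppose that $R=\sum_{k<N}\ell_k/\langle\lambda,w_k\rangle$ is finite.*

*Then there is a smooth $f$ with $L_0$-Lipschitz gradient and $f(0)-\inf f\le R+\ell_0^2$ on which Algorithm 2.1, with $x_0=0$ and $z_k=v_k$, has a run of $N$ steps with gradients $g_k$ and directions $w_k$. If $\langle g_{k+1},w_k\rangle=0$ for all $k$, these steps satisfy (1.5) for every $\sigma'\ge0$.*

*Proof.* Define

$$\alpha_k=\frac{\ell_k}{\langle\lambda,w_k\rangle},\qquad x_{k+1}=x_k+\alpha_kw_k,\qquad\xi_k(x)=\frac{\langle\lambda,x-x_k\rangle}{\ell_k}.$$

Then $\langle\lambda,s_k\rangle=\ell_k$ and $\alpha_k\le\ell_k^2$. Fix smooth functions $\zeta,\varphi:\mathbb R\to[0,1]$ such that $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,\infty)$, $\varphi(0)=1$, and $\varphi$ is supported in $[-\frac13,\frac13]$. Set

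$$f(x)=-\sum_{k<N}\alpha_k\zeta(\xi_k(x))+\sum_{k\ge0}\ell_k^2\,\varphi(\xi_k(x))\sin\frac{\langle g_k,x-x_k\rangle}{\ell_k^2}.$$

Both sums are locally finite because $\langle\lambda,x_k\rangle\to\infty$. The strips $\{0<\xi_k<1\}$ are pairwise disjoint. So are the strips $\{|\xi_k|\le\frac13\}$, because $\ell_k$ is nonincreasing. It follows that $f\ge-R-\ell_0^2$ and

$$\|\nabla^2f\|\le L_0:=\|\zeta''\|_\infty+\|\varphi''\|_\infty+2\|\varphi'\|_\infty+1.$$

For every integer $j$ with $0\le j\le N$, we have $f(x_j)=-\sum_{k<j}\alpha_k$ and $\nabla f(x_j)=g_j$.

With $z_k=v_k$ we get $\rho_k=1$, $\beta_k^{FR}=1$ and $\beta_k^{PRP}=1-\langle g_{k-1},v_k\rangle\ge1$. Each of the three hybrids therefore gives $\beta_k=1$, and (4.1) shows that $d_k=w_k$. Finally, $f_{k+1}-f_k=-\alpha_k=\alpha_k\langle g_k,d_k\rangle$ gives (1.3), and (4.2) gives (1.4). The last assertion is immediate. □

**Theorem 4.2.** *Let $\chi_k\in(0,1]$ be nonincreasing with $\sum\chi_k^2/(k+1)<\infty$. There is a smooth function on $\mathbb R^3$, bounded below and with Lipschitz gradient, on which an infinite run of Algorithm 2.1 satisfies the strong Wolfe conditions and (3.11), yet has gradients of norm at least $1$ at all iterates.*

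*Proof.* Put

$$\delta_k=\max\Big\{\chi_k,\frac1{k+1}\Big\},\qquad h_k=\frac1{\delta_k},\qquad t_k=\sum_{i=0}^kh_i.$$

Then $\delta_k\le1$ is nonincreasing, $\sum\delta_k=\infty$ and $\sum\delta_k^2/(k+1)<\infty$. In $\mathbb R^2$, define

$$w_k=(t_k,(-1)^kh_k),\qquad v_0=-w_0,\qquad v_{k+1}=w_k-w_{k+1}=\big(-h_{k+1},(-1)^k(h_k+h_{k+1})\big),$$

$$g_0=(0,-\delta_0),\qquad g_{k+1}=\frac{(-h_k,(-1)^kt_k)}{h_kt_{k+1}+t_kh_{k+1}}.$$

We have $\langle g_0,v_0\rangle=1$, $\langle g_{k+1},w_k\rangle=0$ and $\langle g_{k+1},w_{k+1}\rangle=-1$. This gives (4.1). Moreover $\langle g_0,v_1\rangle<0$, and $t_k\ge h_k$ implies

$$\langle g_{k+1},v_{k+2}\rangle=\frac{h_kh_{k+2}-t_k(h_{k+1}+h_{k+2})}{h_kt_{k+1}+t_kh_{k+1}}\le0.$$

So (4.2) holds. The inequalities $h_k\le t_k$ and $h_k\le h_{k+1}$ also give

$$\|g_k\|\le\sqrt2\,\delta_k,\qquad\|v_k\|\le\sqrt5/\delta_k.$$

Hence (4.3) holds with $\lambda=(1,0)$ and $\ell_k=2\delta_k$. For $j=\lfloor k/2\rfloor$ we have $t_k\ge(j+1)h_j$ and $\delta_k\le\delta_j$, so

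$$R=\sum_{k\ge0}\frac{2\delta_k}{t_k}\le4\sum_{j\ge0}\frac{\delta_j^2}{j+1}<\infty.$$

Let $f$ be the function given by Lemma 4.1 with $N=\infty$. On $\mathbb R^2\times\mathbb R$, take $\tilde f(x,\omega)=f(x)+\sin\omega$, start at the origin, and use $z_k=(v_k,0)$. All the pairings in (1.3)–(1.7) and (2.3) are unchanged. Thus $(x_k,0)$ is a run with strong Wolfe steps.

Its gradients $(g_k,1)$ have norms in $[1,\sqrt3]$. The cosine of the angle between $(g_k,1)$ and $z_k$ is at least $\delta_k/\sqrt{15}\ge\chi_k/\sqrt{15}$, which proves (3.11). □

To pass to matrices we use [10, Theorem 2.1]. It says that two vectors $g,z$ forming an angle $\psi<\pi/2$ satisfy $z=Hg$ for some SPD matrix $H$ of condition number at most $\kappa$ if and only if $\sin\psi\le(\kappa-1)/(\kappa+1)$. In particular, a condition number at most $\kappa$ forces $\cos\psi\ge\kappa^{-1/2}$. Conversely, $H$ can be chosen with condition number at most $4/\cos^2\psi$.

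**Corollary 4.3.** *Let $n\ge3$ and let $\kappa_k\ge1$ be nondecreasing. The following are equivalent.*

(a) *For every $f$ on $\mathbb R^n$ satisfying (i) and (iii), and all SPD matrices $H_k$ with condition numbers $O(\kappa_k)$, every infinite run of Algorithm 2.1 with $z_k=H_kg_k$ and strong Wolfe steps has $\liminf\|g_k\|=0$.*

(b) $\displaystyle\sum_{k=0}^\infty\frac1{(k+1)\kappa_k}=\infty$.

*Proof.* Take $\chi_k=\kappa_k^{-1/2}$. By the result just quoted, (3.11) holds exactly when $z_k=H_kg_k$ for SPD matrices with condition numbers $O(\kappa_k)$. Apply Corollary 3.6 and Theorem 4.2. □

So condition numbers of order $\log k$ are always admissible, while those of order $(\log k)^{1+\varepsilon}$ are not. For preconditioned steepest descent, Zoutendijk's theorem [12, Theorem 3.2] requires only $\sum1/\kappa_k=\infty$. By (3.9), that weaker condition also suffices for the hybrid method when $f$ is convex, bounded below and has a Lipschitz gradient.

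The run in Theorem 4.2 has $\theta_k=1$. By Remark 3.7, Corollary 4.3 therefore also holds for the classical direction when $\sigma<1/2$.

We turn to rates. For $0\le\eta\le1$ and $N\ge1$, let

$$\Lambda_\eta(N)=\sum_{j=1}^N\frac1{\sqrt j+\eta j}.$$

The integral of $1/(\sqrt t+\eta t)$ over $[j-1,j]$ lies between one and four times the $j$th term. Hence

$$\frac{\log(1+\eta\sqrt N)}{2\eta}\le\Lambda_\eta(N)\le\frac{2\log(1+\eta\sqrt N)}{\eta},\tag{4.4}$$

where $\log(1+\eta\sqrt N)/\eta$ means $\sqrt N$ when $\eta=0$.

Fix $n\ge2$ and $L,\Delta>0$. Consider all $f$ on $\mathbb R^n$ with $L$-Lipschitz gradient and $f(x_0)-\inf f\le\Delta$, and all runs of Algorithm 2.1 with strong Wolfe steps and $\tan\angle(g_k,z_k)\le\eta$. Let $G_\eta(N)$ be the supremum of $\min_{k\le N}\|g_k\|^2$ over these runs.

**Theorem 4.4.**

(a) *For all $\eta\in[0,1]$ and $N\ge1$,*

$$\frac1{32L_0}\,\frac{L\Delta}{\Lambda_\eta(N)}\le G_\eta(N)\le\frac{2(1+\sigma)K}{\mu}\,\frac{L\Delta}{\Lambda_\eta(N)}.\tag{4.5}$$

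(b) *For every $\eta\in(0,1]$, there is a smooth function on $\mathbb R^2$, bounded below and with Lipschitz gradient, on which an infinite run of Algorithm 2.1 with standard Wolfe steps has $\tan\angle(g_k,z_k)=\eta$ and $\|g_k\|\ge1$ for all $k$.*

*Proof.* For the upper bound in (a), we may assume that $g_0,\dots,g_N$ are nonzero. Since $\eta\le1$, we have $\gamma_k^2\ge\|g_k\|^2/2$. The bound then follows from case (b) of (3.8) with $\Theta=1+\sigma$.

One construction gives both remaining claims. Let $(p,q)=(0,\eta)$ for (a) and $(p,q)=(\eta,0)$ for (b), so that $pq=0$. Start from $t_{-1}=0$ and an orthonormal basis $u_{-1},\nu_{-1}$ of $\mathbb R^2$. For $k\ge-1$, define

$$A_k=t_k+q,\qquad C_k=1+pt_k,\qquad t_{k+1}=\sqrt{A_k^2+C_k^2},$$

$$u_{k+1}=\frac{A_ku_k-C_k\nu_k}{t_{k+1}},\qquad\nu_{k+1}=-\frac{C_ku_k+A_k\nu_k}{t_{k+1}},$$

$$w_k=t_ku_k,\qquad g_{k+1}=\nu_k+pu_k,\qquad v_{k+1}=\nu_k-qu_k.$$

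Each pair $u_k,\nu_k$ is orthonormal, and $\tan\angle(g_k,v_k)=\eta$. Using $pq=0$, we find

$$\langle g_{k+1},v_{k+1}\rangle=1,\qquad\langle g_{k+1},w_k\rangle=pt_k,\qquad w_{k+1}=w_k-C_kv_{k+1},$$

$$\langle g_{k+1},v_{k+2}\rangle=\frac{-pC_k-A_k+qC_k}{t_{k+1}}=-\frac{pC_k+t_k}{t_{k+1}}\le0.$$

These identities give (4.1) and (4.2).

The vector $u_{k+1}$ is obtained by turning $u_k$ towards $-\nu_k$. The orientation of $(u_k,\nu_k)$ reverses at each step, so these turns alternate in sense. For $k\ge0$ the turning angle is $\arctan(C_k/A_k)$. The ratio $C_k/A_k$ equals $1/(t_k+\eta)$ in case (a) and $\eta+1/t_k$ in case (b). Since $t_k$ increases and $t_0\ge1$, this ratio decreases and is at most $2$.

By the alternating series bound, $\angle(u_k,u_0)\le\arctan2$ for all $k\ge0$. With $\lambda=u_0$ we obtain $\langle\lambda,w_k\rangle\ge t_k/\sqrt5$. Thus (4.3) holds with $\ell_k=3$, and

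$$R\le7\sum_{0\le k<N}\frac1{t_k}.$$

In case (b), $t_{k+1}\ge\sqrt{1+\eta^2}\,t_k$, so $R$ is finite for $N=\infty$. Since $\|g_k\|=\sqrt{1+\eta^2}$, Lemma 4.1 proves (b).

In case (a), we have $\|g_k\|=1$, $\langle g_{k+1},w_k\rangle=0$ and $t_k\ge\max\{\sqrt{k+1},\eta(k+1)\}$. Hence $R\le14\Lambda_\eta(N)$. As $\Lambda_\eta(N)\ge1/2$, the function from Lemma 4.1 satisfies

$$f(0)-\inf f\le14\Lambda_\eta(N)+9\le32\Lambda_\eta(N).$$

Replace $f$ by

$$\hat f(x)=\frac{L}{L_0}\,b^2f(x/b),\qquad b^2=\frac{L_0\Delta}{32L\Lambda_\eta(N)},\quad b>0.$$

Then $\nabla\hat f$ is $L$-Lipschitz and $\hat f(0)-\inf\hat f\le\Delta$. The points $bx_k$ form a run with the same $z_k$ and with strong Wolfe steps. Along it, $\|\nabla\hat f(bx_k)\|^2=L\Delta/(32L_0\Lambda_\eta(N))$ for $k\le N$. This is the lower bound in (4.5). □

By (4.4) and (4.5), the worst-case gradient norm of the unpreconditioned method of [11] has exact order $N^{-1/4}$. This order persists while $\eta=O(N^{-1/2})$. For each fixed $\eta\in(0,1]$, it becomes $(\log N)^{-1/2}$.

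## 5. CONCLUSION

The convergence theorem of Koontse and Kaelo needs neither an inner product nor a fixed preconditioner, provided that the line search also bounds the slope from above. For a function bounded below, a uniformly continuous derivative and a uniform angle condition then suffice. For Lipschitz gradients in dimension at least three, divergence of $\sum1/((k+1)\kappa_k)$ is the exact requirement on a nondecreasing bound for the condition numbers. With standard Wolfe steps alone, an arbitrarily small angle between $g_k$ and $z_k$ can destroy convergence, and the safeguard (3.4) restores it.

The lower bounds use nonconvex functions with unbounded level sets, together with unfavourable choices of preconditioners and Wolfe steps. They do not describe typical performance, and no numerical comparison is made here. The exact criterion for bounded level sets is not settled by these arguments.
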